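\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\dc}{d_{\mathrm{con}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title[Consistent uncertainty sets and robustness measures]
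{A Classification of Consistent Uncertainty Sets and Robustness Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In distributionally robust optimization (DRO), a family of uncertainty sets
determines a robustness measure and a frontier of candidate decisions. We
classify the families, and the measures, for which the conclusions do not
depend on whether an unrelated part of the system is included in the model.
Call a family \emph{consistent} if adding an independent cost to a convex
problem never puts a new decision on the frontier. This holds exactly when
robust decisions can be decentralized, and exactly when the divergence obeys
a composition law. Among convex divergences that satisfy the data-processing
inequality, the consistent families are contamination and a class of mixed
entropies. The only consistent $\phi$-divergence is relative entropy. We also
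find all robustness measures whose rankings survive the addition of an
independent cost. Like stable laws, they have an index $\alpha\in[1,2]$ and
a weight on each tail. The range and its two one-sided versions have index
$1$, the standard deviation has index $2$, and the intermediate measures
appear to be new. The worst-case sensitivities of consistent families are
precisely the right-tailed members of this class.
\end{abstract}

\maketitle

\section{Introduction}

Every decision model leaves something out. The order quantity for one store
is usually chosen without modeling the other stores. If the omitted cost is
additive, independent of the modeled one, and unaffected by the decision,
then the omission is harmless for expected cost. For distributionally robust
optimization (DRO) it need not be. Including the omitted cost can reverse the
verdict on which of two decisions is more robust. It can also select a
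decision that the smaller model does not recommend at any level of robustness.

Gotoh, Kim and Lim \cite{GKL} argue that DRO should be read as a tradeoff
between expected cost and \emph{worst-case sensitivity} (WCS), the rate at
which the worst-case cost rises as the uncertainty set begins to grow. On
this view a family of uncertainty sets supplies a robustness measure and a
frontier of solutions, and the size of the set is chosen afterwards from the
frontier. They show that different families can give conflicting advice. This
raises two questions. Which family should be used? Which properties should a
robustness measure have?

We study one requirement that their view makes natural. If the frontier is
the output of the model, then bringing an unrelated cost into the model may
change the size that corresponds to a decision, but it should not create new
candidate decisions. The requirement looks weak, since the change of size may
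depend on the problem in any way. It turns out to determine the form of the
uncertainty set, and to determine the robustness measure up to its scale and
one parameter.

\subsection*{Summary of contributions}
\begin{itemize}[leftmargin=0.2in]
\item We show that a family is consistent if and only if robust decisions for
independent subsystems can be decentralized, and if and only if the divergence
obeys a composition law (Theorem~\ref{thm:composition}). The result covers
$\phi$-divergences, likelihood-ratio constraints and optimal transport.
\item We find all consistent families that satisfy the data-processing
inequality (Theorem~\ref{thm:sets}). They are contamination and the balls of
the \emph{mixed entropies}. Total variation, modified $\chi^2$ and budgeted
uncertainty sets are inconsistent.
\item We find all robustness measures whose rankings are preserved by
independent costs (Theorem~\ref{thm:measures}). Four sensitivities derived
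separately in \cite{GKL} belong to a single class, which also contains a
continuum of measures between the range and the standard deviation.
\item We determine which of these measures come from consistent families
(Theorem~\ref{thm:wcs}). For each one we give an explicit family whose DRO
problem is a convex program with one additional variable.
\end{itemize}
As in Section~4 of \cite{GKL}, nominal distributions have finite support.

\subsection*{Overview of paper}
Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:consistency}
defines consistency and gives the composition law. Section~\ref{sec:explicit}
contains the classifications. Section~\ref{sec:examples} shows how consistency
fails and how the remaining parameters can be chosen. Proofs are in the
appendices.

\section{Literature Review}\label{sec:lit}

WCS was computed for relative entropy in \cite{Lam}. It was computed for
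several other families in \cite{GKL}, where it is related to deviation measures
\cite{RUZ}, and it is extended to Bayesian models in \cite{GLK}. Families of
uncertainty sets have also been selected by statistical optimality \cite{VEK}
and by the tails they admit \cite{KSS}. Sets that exploit independence are
constructed in \cite{COB}. In the present paper only the nominal model is a
product, and the alternatives may have any dependence.

The closest mathematical work is that of Mu, Pomatto, Strack and Tamuz
\cite{MPST}. Strengthening \cite{GKLT}, they show that monotone statistics that
add over independent sums are mixtures of entropic risk measures. They apply
this to background risk and to decentralized choice. We use their theorem, but
it does not apply directly to DRO: the worst-case cost at a fixed size is not
additive, even for relative entropy. Our hypothesis concerns only the union of
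the solutions over all sizes, and the main task is to construct an additive
functional from it. Our axiom is also close in spirit to the independence of
irrelevant decisions of \cite{SSTW}, which characterizes random coefficients
logit. There the prediction must be exactly unchanged.

Other independence and consistency axioms lead to other classes. Additivity of
a divergence on product measures leads to R\'enyi divergences \cite{MPST21}.
Their balls are $\phi$-divergence balls, and we show that these are
inconsistent except for relative entropy. Time consistency and the chain rule
essentially force the entropic risk measure and relative entropy
\cite{KS,Lacker}, and a recursive law-invariant deviation is a multiple of the
variance \cite{Stadje}. On domains defined by moment conditions, additivity and
monotonicity in convex order also leave only the variance as a measure of
spread \cite{PST,Whitmeyer}. Bounded costs allow more, as
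Theorem~\ref{thm:measures} shows. The integrals in that theorem are familiar
from the tails of random Dirichlet series \cite{IW}. We are not aware of their
use or characterization as deviation measures.

Three steps in the proofs adapt known ideas. The passage from a ranking to a
power that adds is Bohnenblust's argument \cite{Bohnenblust}. Comparing
cumulant generating functions by means of an independent summand follows
\cite{MPST}. That additive separability turns quasiconvexity into convexity
goes back to \cite{DK}.

\section{Consistent uncertainty sets}\label{sec:consistency}

\subsection{Consistency and decentralization}

\subsubsection*{Nominal models}
A nominal model is a strictly positive probability vector $p$ on a finite set,
which may carry further structure such as a transport cost. We fix a class of
nominal models that is closed under products $p\otimes p'$ and includes one
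with at least two outcomes. A divergence assigns $d(q\,|\,p)\in[0,\infty]$ to
each model $p$ and each probability vector $q$ on the same set. We write $d(q)$
when the model is clear.

\begin{assumption}\label{ass:basic}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The function $d(\cdot\,|\,p)$ is convex and lower semicontinuous. It is
finite at strictly positive $q$, and zero if and only if $q=p$.
\item If $\pi$ has first marginal $q$, then
$d(\pi\,|\,p\otimes p')\ge d(q\,|\,p)$, with equality for $\pi=q\otimes p'$.
\item Reordering or regrouping the factors of a product does not change $d$.
\end{enumerate}
\end{assumption}

For a size $\varepsilon\in[0,\infty]$ and a cost vector $f$, put
\[
\cQ(\varepsilon)=\{q: d(q)\le\varepsilon\},\qquad
V(\varepsilon;f)=\max_{q\in\cQ(\varepsilon)}q\cdot f .
\]

\subsubsection*{Solution paths}
A \emph{convex problem} consists of a nonempty compact convex set of decisions
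in a Euclidean space and a cost vector $f(x)$ whose entries are continuous and
convex in the decision $x$. Its \emph{solution path} is the set of decisions
that minimize $V(\varepsilon;f(x))$ for at least one
$\varepsilon\in[0,\infty]$. These are the decisions from which the frontier of
\cite{GKL} is drawn. If $f$ and $z$ are costs on $p$ and $p'$, their total on
$p\otimes p'$ is $(f\oplus z)_{ij}=f_i+z_j$.

\begin{definition}
The family $\cQ$ is \emph{consistent} if, for every convex problem $f$ and
every cost $z$, the solution path of $f(x)\oplus z$ is contained in that of
$f(x)$. It is \emph{decentralizable} if, for any two convex problems, whenever
$(x,x')$ is on the solution path of $f(x)\oplus f'(x')$, the decisions $x$ and
$x'$ are on the solution paths of $f$ and $f'$.
\end{definition}

Decentralizability says that any centrally computed robust plan can be
supported by giving each subsystem an uncertainty set of its own. Neither
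property depends on how the sizes are labeled.

\subsection{Consistency is a composition law}

Let $b\in(0,\infty]$ be the supremum of all values of $d$, over all models.
The smallest size at which the marginals can be moved to $q$ and $q'$ is
\[
D(q,q')=\min\{d(\pi\,|\,p\otimes p'):\ \pi\text{ has marginals }q\text{ and }q'\}.
\]

\begin{theorem}\label{thm:composition}
Under Assumption~\ref{ass:basic}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The family is consistent.
\item The consistency condition holds for problems in which $f(x)=x$ and $x$
ranges over a Euclidean ball.
\item There is a continuous, nondecreasing, symmetric and associative function
$F:[0,b]^2\to[0,b]$ with $F(s,0)=s$ such that, for all models and all $q,q'$,
\begin{equation}\label{eq:composition}
D(q,q')=F\big(d(q),d(q')\big).
\end{equation}
\item The family is decentralizable.
\end{enumerate}
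In this case a joint solution at size $\varepsilon$ consists of solutions for
the subsystems at sizes $\varepsilon_1,\varepsilon_2$ with
$F(\varepsilon_1,\varepsilon_2)\le\varepsilon$.
\end{theorem}

\begin{example}
Let $d$ be the optimal transport cost for a ground cost that is positive off
the diagonal, zero on it, and additive across factors. A transport plan on a
product induces a plan on each factor, and the product of two plans is a plan.
Hence $D(q,q')=d(q)+d(q')$. Type-$r$ Wasserstein balls on finite sets are
therefore consistent when the metrics of the factors are combined by the
$\ell_r$ norm.
\end{example}

\section{Consistent sets and measures: Explicit formulas}\label{sec:explicit}

We now consider divergences that use the probabilities of the outcomes and no
further structure.

\begin{assumption}\label{ass:dpi}
Every strictly positive probability vector on a finite set is a nominal model,
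and $d(qT\,|\,pT)\le d(q\,|\,p)$ for every stochastic matrix $T$ with no zero
column.
\end{assumption}

This is the data-processing inequality. It implies parts (b) and (c) of
Assumption~\ref{ass:basic}. It holds for $\phi$-divergences, for the budgeted
divergence $d_{\mathrm b}(q)=\max_i q_i/p_i-1$, and for
\[
\dc(q)=1-\min_i q_i/p_i,\quad\text{whose balls are}\quad
\cC(c)=\{q: q\ge(1-c)p\},\quad 0\le c\le1 .
\]
We call $\cC$ the \emph{contamination} family. The mean--CVaR family of
\cite{GKL} at level $\beta\in(0,1)$, continued past $\varepsilon=1$, has
divergence $\max\{\dc,\frac{1-\beta}{\beta}d_{\mathrm b}\}$ and also qualifies.

Write $X\cx Y$ if $\E\psi(X)\le\E\psi(Y)$ for all convex $\psi$. If a cost $f$
on $p$ and a cost $f'$ on $p'$ satisfy $f\cx f'$, there is a stochastic matrix
$T$ with $pT=p'$ and $f=Tf'$ \cite{Strassen}. Since $q\cdot f=(qT)\cdot f'$,
Assumption~\ref{ass:dpi} gives $V(\varepsilon;f)\le V(\varepsilon;f')$. In
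particular $V$ depends only on the law of the cost. We may therefore treat
costs as \emph{simple} random variables $X,Y,Z$, that is, random variables with
finitely many values. We use $R,R_1,R_2,\dots$ for independent fair signs.

\subsection{Uncertainty sets}

Let $K_a(X)=a^{-1}\log\E e^{aX}$. For a probability measure $\mu$ on
$(0,\infty)$, define the \emph{mixed entropy} $I_\mu$ by
\[
\Phi_\mu(X)=\int K_a(X)\,\mu(da),\qquad
I_\mu(q\,|\,p)=\sup_f\{q\cdot f-\Phi_\mu(f)\}.
\]
A point mass gives a multiple of relative entropy, $\KL$. If
$\mu=\sum_{j=1}^k\mu_j\delta_{a_j}$, the formula for the conjugate of a sum gives
\[
I_\mu(q\,|\,p)=\min\Big\{\sum_j\frac{\mu_j}{a_j}\KL(q^j\,|\,p):\
\sum_j\mu_jq^j=q\Big\}.
\]
Thus the alternative is a mixture of segments, some of which are cheaper to
perturb than others.

\begin{theorem}\label{thm:sets}
Under Assumptions~\ref{ass:basic} and~\ref{ass:dpi}, a family is consistent if
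and only if there is a continuous, strictly increasing relabeling of sizes
$u:[0,b]\to[0,\infty]$ such that
\[
u\circ d=\dc\qquad\text{or}\qquad
u\circ d=I_\mu\ \text{ for a probability measure $\mu$ on $(0,\infty)$}.
\]
The divergences $\dc$ and $I_\mu$ satisfy both assumptions. Their composition
laws are $F(s,t)=\max\{s,t\}$ and $F(s,t)=s+t$, respectively.
\end{theorem}

For $d=I_\mu$ and $0<\varepsilon<\infty$, Lagrange duality gives
\begin{equation}\label{eq:dual}
V(\varepsilon;X)=\inf_{\lambda>0}\Big\{\lambda\varepsilon+
\int\frac{\lambda}{a}\log\E e^{aX/\lambda}\,\mu(da)\Big\}.
\end{equation}
For a convex problem the expression in braces is jointly convex in the decision
and $\lambda$. When $\mu=\delta_1$, \eqref{eq:dual} is the entropic
value-at-risk \cite{AJ}.

\begin{corollary}\label{cor:phi}
Suppose that Assumptions~\ref{ass:basic} and~\ref{ass:dpi} hold.
\begin{enumerate}[label=(\alph*)]
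\item Let $d(q)=\sum_ip_i\phi(q_i/p_i)$, where $\phi$ is convex, finite on
$(0,\infty)$, and $\phi(1)=0$. The family is consistent if and only if $d$ is a
multiple of relative entropy.
\item If, for some $\varepsilon>0$, the likelihood ratios in
$\cQ(\varepsilon)$ are bounded above uniformly over nominal models, then the
family is inconsistent.
\end{enumerate}
\end{corollary}

\subsection{Robustness measures}

Let $\cA(\varepsilon;X)=V(\varepsilon;X)-\E X$. Following \cite{GKL}, we say
that the family has worst-case sensitivity $\cS$ if, for some positive function
$g$, the limit
\[
\cS(X)=\lim_{\varepsilon\downarrow0}\frac{\cA(\varepsilon;X)}{g(\varepsilon)}
\]
is finite for every simple $X$ and positive when $X$ is not constant. Under
Assumption~\ref{ass:dpi}, every such limit is a robustness measure in the
following sense.

\begin{definition}
A \emph{robustness measure} is a finite functional $\cS$ on simple random
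variables that is positive on nonconstant variables, is monotone in convex
order, and satisfies $\cS(sX+c)=s\cS(X)$ for $s\ge0$ and $c\in\R$. It is
\emph{consistent} if
\[
\cS(X)\le\cS(Y)\quad\Longrightarrow\quad\cS(X+Z)\le\cS(Y+Z)
\]
whenever $Z$ is independent of $(X,Y)$.
\end{definition}

Neither convexity nor continuity is assumed. Let
$\Lambda_X(t)=\log\E e^{t(X-\E X)}$ and define
\begin{equation}\label{eq:H}
H_\alpha(X)=
\begin{cases}
\max X-\E X, & \alpha=1,\\[3pt]
\displaystyle\int_0^\infty\Lambda_X(t)\,\frac{dt}{t^{1+\alpha}}, & 1<\alpha<2,\\[8pt]
\Var X, & \alpha=2.
\end{cases}
\end{equation}
The integral is finite because $\Lambda_X(t)=O(\min\{t^2,t\})$.

\begin{theorem}\label{thm:measures}
The consistent robustness measures are exactly the functionals
\begin{equation}\label{eq:stable}
\cS(X)=\big(c_+H_\alpha(X)+c_-H_\alpha(-X)\big)^{1/\alpha},
\end{equation}
where $\alpha\in[1,2]$ and $c_+,c_-\ge0$ are not both zero. Each of them is
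subadditive, is the WCS of a divergence satisfying Assumptions~\ref{ass:basic}
and~\ref{ass:dpi}, and satisfies
\begin{equation}\label{eq:power}
\cS(X+Z)^\alpha=\cS(X)^\alpha+\cS(Z)^\alpha\qquad\text{for independent }X,Z.
\end{equation}
\end{theorem}

The weight $c_\pm|t|^{-1-\alpha}$ is the L\'evy density of a stable law, and
\eqref{eq:power} is the rule by which scales of stable laws combine. It follows
from \eqref{eq:power} that an independent cost leaves the Pareto-optimal
decisions for mean and sensitivity unchanged, whether or not the problem is
convex.

\subsection{The sensitivity of a consistent family}

Consistency of the family is stronger than consistency of its WCS. It removes
the left-tail term in \eqref{eq:stable}.

\begin{theorem}\label{thm:wcs}
Under Assumptions~\ref{ass:basic} and~\ref{ass:dpi}, if a consistent family has
a WCS, then that WCS is a positive multiple of $H_\alpha^{1/\alpha}$ for some
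$\alpha\in[1,2]$. Every index occurs. Contamination gives $\alpha=1$ and
relative entropy gives $\alpha=2$. For $1<\alpha<2$, the mixed entropy with
\begin{equation}\label{eq:pareto}
\mu(da)=(\alpha-1)a^{-\alpha}\,da,\qquad a\ge1,
\end{equation}
satisfies, as $\varepsilon\downarrow0$,
\begin{equation}\label{eq:expansion}
V(\varepsilon;X)=\E X+\alpha(\alpha-1)^{2/\alpha-1}\,
\varepsilon^{1-1/\alpha}H_\alpha(X)^{1/\alpha}+o(\varepsilon^{1-1/\alpha}).
\end{equation}
\end{theorem}

\subsection{Summary}

Table~\ref{tab:summary} collects the results. The sensitivities in its first six
rows are from \cite{GKL}. The negative entry for CVaR deviation is verified at
the end of Appendix~\ref{app:wcs}.

\begin{table}[h]
\centering\small
\caption{Consistency of uncertainty sets and of their sensitivities}
\label{tab:summary}
\begin{tabular}{l|l|c|c}
\hline
Family & WCS (up to scale) & WCS consistent & Family consistent\\
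\hline
relative entropy & standard deviation & yes, $\alpha=2$ & yes\\
other smooth $\phi$ & standard deviation & yes, $\alpha=2$ & no\\
total variation & $\max X-\min X$ & yes, $\alpha=1$ & no\\
budgeted & $\E X-\min X$ & yes, $\alpha=1$ & no\\
contamination & $\max X-\E X$ & yes, $\alpha=1$ & yes\\
mean--CVaR & $\mathrm{CVaR}_\beta(X)-\E X$ & no & no\\
mixed entropy \eqref{eq:pareto} & $H_\alpha(X)^{1/\alpha}$ & yes, $1<\alpha<2$ & yes\\
\hline
\end{tabular}
\end{table}

\section{Examples}\label{sec:examples}

\subsection{A reversed ranking}
For a symmetric cost, CVaR deviation at level $1/2$ is $\E|X|$. Let $X$ equal
$3$ and $-3$ with probability $1/8$ each, and $0$ otherwise. Let $Y=R_1$ and
$Z=R_2$. Then $\cS(X)=3/4<1=\cS(Y)$, whereas $\cS(X+Z)=3/2>1=\cS(Y+Z)$. An
unrelated coin toss changes which decision is more robust.

\subsection{A decision that is off the frontier}
Consider budgeted uncertainty with three equally likely outcomes. Let $f(x)=x$
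on the ball with center $(1,2,4)$ and radius $\sqrt6$. Add an independent cost
equal to $0$ or $3/2$ with equal probabilities, and take $\varepsilon=1/2$. At
$x=(0,1,2)$ the worst case puts mass $1/4$ on each of the four largest totals.
Its first marginal is $q=(\frac14,\frac14,\frac12)$. Since $x$ uniquely
minimizes $q\cdot y$ over the ball, it is the unique DRO solution.

Without the added cost, $x$ can be a solution only if $q$ is a worst case for
$x$. This is so at no size. A budget that allows $q_3=\frac12$ also allows mass
to move from the first outcome to the more costly second.

\subsection{Selecting the family}
The measure $\mu$ can be read from the way a decision is used. Suppose that a
fixed decision is applied to $N$ customers whose volumes $w_i>0$ average to one.
Their unit costs $X_i$ are independent copies of a nonconstant $X$. Let
$\mu=N^{-1}\sum_iw_i\delta_{w_i}$ be the distribution of customer size,
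weighted by volume. Then $\log\E\exp(t\sum_iw_iX_i)=N\Phi_\mu(tX)$. For
$d=I_\mu$, Chernoff's bound and \eqref{eq:dual} therefore give
\[
\Prob\Big(\frac1N\sum_iw_iX_i>V(\varepsilon;X)\Big)\le e^{-N\varepsilon}.
\]
By Cram\'er's theorem, no smaller threshold achieves this exponent when the
population is replicated many times. Equal volumes give relative entropy. A
Pareto distribution of volumes with tail index $\alpha\in(1,2)$ becomes
\eqref{eq:pareto}, up to scale, when weighted by volume. In this model the index
of the robustness measure is the tail index of the volumes.

\subsection{Pooling for robustness}
By \eqref{eq:power}, the average of $n$ independent copies of $X$ has
sensitivity $n^{1/\alpha-1}\cS(X)$. The index thus measures the value of pooling
as a way of redesigning a system. The square-root law holds only for
$\alpha=2$. Pooling does nothing for total variation, budgeted or contamination
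sensitivity.

\section{Conclusion}

Asking that robust decisions not depend on where an independent subsystem is cut
off from the model leaves few choices. Under data processing, the uncertainty
set must be a contamination set or a mixed entropy ball. Its WCS, when it exists,
must be a multiple of $H_\alpha^{1/\alpha}$. For this purpose the choice of a
robustness measure reduces to the choice of one number between $1$ and $2$.

The results have three limits. Consistency is imposed at all sizes, and we have
not classified families that are consistent only at small sizes. Without data
processing we obtain the composition law but no explicit list. Finally, costs
are bounded, and $H_\alpha$ can be infinite for unbounded costs.

\appendix

\section{Proofs from Section~\ref{sec:consistency}}

\subsection{Preliminaries}
Write $q_s=p+s(q-p)$, and call a vector positive if all its entries are
strictly positive. We use three consequences of Assumption~\ref{ass:basic}.

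\begin{enumerate}[label=(P\arabic*),leftmargin=0.45in]
\item For $q\ne p$, the map $s\mapsto d(q_s)$ is a strictly increasing
continuous map of $[0,1]$ onto $[0,d(q)]$. Indeed, it is convex, lower
semicontinuous, finite on $[0,1)$, and zero only at $0$. If $q$ is positive, the
ray can be prolonged, so $d(q)<b$. Hence the values of $d$ on positive vectors,
over all models, are exactly $[0,b)$.

\item The function $D$ is convex and lower semicontinuous, being a partial
minimum of $d$ on a compact set. It satisfies $D(p,q')=d(q')$ and
$\max\{d(q),d(q')\}\le D(q,q')\le d(q\otimes q')$. The convex function
$s\mapsto D(q_s,q')$ is smallest at $0$, so it is nondecreasing on $[0,1]$. The
same holds in the second argument. By lower semicontinuity,
$D(q_s,q'_s)\to D(q,q')$ as $s\uparrow1$.

\item For any further model $\tilde p$, we have
$D(q\otimes\tilde p,q')=D(q,q')$. One inequality follows by dropping the extra
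factor from a coupling, and the other by adjoining it independently.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:composition}}
Taking a second problem with a single decision shows that (iv) implies (i).
Clearly (i) implies (ii).

\subsubsection*{(iii) implies (iv)}
Let $(x,x')$ solve the joint problem at size $\varepsilon$. By the minimax
theorem it forms a saddle point with some $\pi\in\cQ(\varepsilon)$. Let $q,q'$ be
the marginals of $\pi$, and put $\varepsilon_1=d(q)$ and $\varepsilon_2=d(q')$.
Then $F(\varepsilon_1,\varepsilon_2)\le\varepsilon$, and $x$ minimizes
$q\cdot f(\cdot)$. If $r\in\cQ(\varepsilon_1)$, then $D(r,q')\le\varepsilon$, so
some member of $\cQ(\varepsilon)$ has marginals $r$ and $q'$. Since $\pi$ is a
worst case, $r\cdot f(x)\le q\cdot f(x)$. Thus $(x,q)$ is a saddle point of the
first problem at size $\varepsilon_1$. The same argument applies to $x'$. This
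also proves the last assertion of the theorem.

\subsubsection*{(ii) implies (iii)}\leavevmode

\emph{Step 1: a consequence of consistency.}
Fix models $p,p'$, a size $0<\varepsilon<\infty$ and a cost $z$ on $p'$. For
$r\in\cQ(\varepsilon)$ let
\[
h(r)=\max\{q'\cdot z:\ D(r,q')\le\varepsilon\}.
\]
By (P2), $h$ is finite and concave, and
$V(\varepsilon;y\oplus z)=\max_{r\in\cQ(\varepsilon)}\{r\cdot y+h(r)\}$.

Let $q$ be positive with $d(q)<\varepsilon$. It lies in the relative interior of
$\cQ(\varepsilon)$, so $h$ has a supergradient $-x$ at $q$. That is,
\begin{equation}\label{eq:max1}
q\text{ maximizes }r\cdot x+h(r)\text{ over }\cQ(\varepsilon).
\end{equation}
Consider the ball with center $x+q$ and radius $\|q\|_2$. Every $y$ in it
satisfies $q\cdot y\ge q\cdot x$, and hence
\[
V(\varepsilon;y\oplus z)\ge q\cdot y+h(q)\ge q\cdot x+h(q)=V(\varepsilon;x\oplus z).
\]
By (ii), $x$ minimizes $V(\varepsilon';\cdot)$ over the ball for some
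$\varepsilon'$. The normal cone to the ball at $x$ is the ray through $-q$. Some
subgradient of $V(\varepsilon';\cdot)$ at $x$ is therefore a nonnegative multiple
of $q$. These subgradients are the maximizers of $r\cdot x$ over
$\cQ(\varepsilon')$. They are probability vectors, so the multiple is $q$
itself. In particular $\varepsilon'\ge d(q)$, and
\begin{equation}\label{eq:max2}
q\text{ maximizes }r\cdot x\text{ over }\cQ(d(q)).
\end{equation}

\emph{Step 2: $D$ is constant along level curves of $d$.}
Let $\gamma$ be a Lipschitz path of positive probability vectors, defined on
$[0,1]$, with $d(\gamma(t))=\ell$ for all $t$. Fix a finite $\varepsilon>\ell$
and a cost $z$. A concave function is locally Lipschitz on the relative interior
of its domain, so $h\circ\gamma$ is Lipschitz. Take $t\in(0,1)$ at which $\gamma$
and $h\circ\gamma$ are differentiable, and apply Step~1 to $q=\gamma(t)$. By
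\eqref{eq:max1} and \eqref{eq:max2}, both functions
\[
s\mapsto\gamma(s)\cdot x+h(\gamma(s))\qquad\text{and}\qquad
s\mapsto\gamma(s)\cdot x
\]
have a maximum at $s=t$. Thus $(h\circ\gamma)'(t)=0$ for almost every $t$, and
$h(\gamma(0))=h(\gamma(1))$.

As a function of $z$, $h(r)$ is the support function of the compact convex set
$\{q':D(r,q')\le\varepsilon\}$. This set is therefore the same for $r=\gamma(0)$
and $r=\gamma(1)$, for every $\varepsilon>\ell$. Since $D\ge\ell$ at both points,
$D(\gamma(0),\cdot)=D(\gamma(1),\cdot)$.

\emph{Step 3: any two vectors at the same level can be joined.}
Let $q$ and $\tilde q$ be positive vectors on possibly different models $p$ and
$\tilde p$, with $d(q)=d(\tilde q)=\ell>0$. On $P=p\otimes\tilde p$, consider the
polygonal path from $q\otimes\tilde p$ through $q\otimes\tilde q$ to
$p\otimes\tilde q$. Each of its points $\pi$ is positive and has $q$ or
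$\tilde q$ as a marginal, so $d(\pi)\ge\ell$.

Let $G$ be the Minkowski gauge of $\cQ(\ell)-P$ on the vectors that sum to zero.
It is finite and sublinear, hence Lipschitz. By (P1), $G(\pi-P)\ge1$ along the
path, and the point $P+(\pi-P)/G(\pi-P)$ is positive and has divergence $\ell$.
This radial projection is a Lipschitz path with the same endpoints. Step~2 and
(P3) give
\[
D(q,q')=D(q\otimes\tilde p,q')=D(p\otimes\tilde q,q')=D(\tilde q,q').
\]
For $\ell=0$ the same conclusion follows from (P2). By symmetry, there is a
symmetric function $F$ on $[0,b)^2$ such that \eqref{eq:composition} holds for
positive $q$ and $q'$.

\emph{Step 4: properties of $F$.}
By (P1) and (P2), $F$ is nondecreasing, $F(s,0)=s$, and
\begin{equation}\label{eq:Fbounds}
\max\{s,t\}\le F(s,t)<b\qquad\text{for }s,t<b.
\end{equation}
For positive $q\ne p$ and $q'\ne p'$, the function $(s,t)\mapsto D(q_s,q'_t)$ is
finite and convex on a neighborhood of $[0,1]^2$, so it is continuous there.
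Together with (P1), this shows that $F$ is continuous on $[0,b)^2$. Put
$F(s,b)=F(b,s)=b$. The extension is continuous by \eqref{eq:Fbounds}. Applying
\eqref{eq:composition} to $q_s,q'_s$ and letting $s\uparrow1$ proves it for all
$q,q'$.

Finally, minimize $d$ over distributions with three given marginals $q,q',q''$.
If the joint law $\pi$ of the first two factors is fixed, the minimum is
$F(d(\pi),d(q''))$. The overall minimum is thus $F(F(d(q),d(q')),d(q''))$.
Grouping the last two factors gives $F(d(q),F(d(q'),d(q'')))$. So $F$ is
associative on $[0,b)$, and associativity is trivial when an argument equals
$b$. \qed

\section{Proofs from Section~\ref{sec:explicit}}

\subsection{Preliminaries}
We use the following published results. Let $K_{-\infty}$, $K_0$ and $K_\infty$
denote the essential minimum, the mean and the essential maximum.

\begin{enumerate}[label=(R\arabic*),leftmargin=0.45in]
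\item \cite[Theorem 1]{MPST}. Let $\Phi$ be a law-invariant functional on the
bounded random variables of an atomless probability space. Suppose that
$\Phi(c)=c$ for constants, that $\Phi$ is monotone in first-order stochastic
dominance, and that it adds over independent sums. Then $\Phi=\int K_a\,\mu(da)$
for a probability measure $\mu$ on $[-\infty,\infty]$.

\item \cite{Ling}. Let $F$ be a continuous, nondecreasing, symmetric, associative
operation on an interval $[e,b]\subset[0,\infty]$, with identity $e$ and with
$F(s,s)>s$ for $e<s<b$. Then there is a continuous, strictly increasing
$u:[e,b]\to[0,\infty]$ with $u(e)=0$ and
$u(F(s,t))=\min\{u(s)+u(t),u(b)\}$.

\item \cite{Polya}. If a real polynomial $P$ is positive on $(0,\infty)$, then
$(1+y)^mP(y)$ has nonnegative coefficients for some $m$. This is P\'olya's
theorem for binary forms, applied after removing a power of $y$ from $P$.
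\end{enumerate}

\begin{lemma}\label{lem:mixture}
Let $\Phi$ be a law-invariant, monotone functional on simple random variables
that adds over independent sums. Suppose that $\Phi(c)=c$ and $\Phi(X)\ge\E X$.
Then $\Phi=\int K_a\,\mu(da)$ for a probability measure $\mu$ on $[0,\infty]$.
With $c=\mu(\{\infty\})$,
\[
\lim_{t\downarrow0}\Phi(tX)/t=(1-c)\E X+c\max X,
\]
which is the support function of $\cC(c)$.
\end{lemma}

\begin{proof}
The functional is $1$-Lipschitz in the supremum norm. It extends to bounded
variables by $\lim_N\Phi(\lfloor NX\rfloor/N)$, and the extension satisfies the
hypotheses of (R1). Fix $s>0$, and let $X_n$ equal $-n$ with probability
$e^{-sn}$ and $0$ otherwise. Then $K_a(X_n)/n\in[-1,0]$ tends to
$-(1-s/|a|)_+$ for $a<0$ and to $0$ for $a\ge0$. Since
$\Phi(X_n)/n\ge\E X_n/n\to0$, we get $\mu([-\infty,-s))=0$. The limit formula
follows from $K_a(tX)/t=K_{at}(X)$ and dominated convergence.
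\end{proof}

\begin{lemma}\label{lem:rare}
Let $\mu$ be a probability measure on $(0,\infty]$, let $I$ be the conjugate of
$\Phi=\int K_a\,\mu(da)$, and let $r>0$. As the nominal model varies, the set
$\{I\le r\}$ contains vectors with arbitrarily small likelihood ratios. If
$\mu(\{\infty\})=0$, it also contains vectors with arbitrarily large ones.
\end{lemma}

\begin{proof}
Let $p=(\delta,1-\delta)$ and $f=(x,0)$, where $x<0$ for the first claim and
$x>0$ for the second. The gradient $q=\nabla\Phi(f)$ has
\[
q_1=\int_{(0,\infty)}\frac{\delta e^{ax}}{1-\delta+\delta e^{ax}}\,\mu(da).
\]
As $\delta\to0$ we have $q_1\to0$, and so
$I(q)=q\cdot f-\Phi(f)\le(q_1-\delta)x\to0$. For $x<0$, the ratio $q_1/\delta$
tends to $\int_{(0,\infty)}e^{ax}\mu(da)$. For $x>0$, its lower limit is at least
this integral, by Fatou's lemma. Now take $|x|$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sets}}

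\subsubsection*{Sufficiency}
The divergence $\dc$ plainly satisfies both assumptions. The set $\cC(s)$
consists of the vectors $q_s$, and
\begin{equation}\label{eq:couple}
(1-s)\,p\otimes p'+s\,q\otimes q'\in\cC(s)\quad\text{has marginals }q_s
\text{ and }q'_s .
\end{equation}
Hence its composition law is the maximum.

The function $\Phi_\mu$ is finite, convex, differentiable and monotone, and it
commutes with the addition of constants. So $I_\mu$ is convex and lower
semicontinuous, and $\Phi_\mu(f)=\max_q\{q\cdot f-I_\mu(q)\}$ with $q$ ranging
over probability vectors. The function $I_\mu$ is nonnegative and vanishes only
at $\nabla\Phi_\mu(0)=p$. Its domain is convex and has support function
$\lim_{t\to\infty}\Phi_\mu(tf)/t=\max f$. The domain is therefore dense in the
simplex and contains all positive vectors. Jensen's inequality gives
$\Phi_\mu(Tf)\le\Phi_\mu(f)$, where the two sides are computed under $p$ and
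$pT$. This implies data processing.

The conjugate of $D$ at $(f,f')$ is
$\Phi_\mu(f\oplus f')=\Phi_\mu(f)+\Phi_\mu(f')$. Since $D$ is convex and lower
semicontinuous, $D(q,q')=I_\mu(q)+I_\mu(q')$. In particular $b=\infty$. Both
families are consistent by Theorem~\ref{thm:composition}.

\subsubsection*{Necessity}
Let $F$ be the composition law of a consistent family. Call $e\in[0,b)$
\emph{idempotent} if $F(e,e)=e$.

\emph{Step 1: idempotent sizes give contamination.}
If $e$ is idempotent, then $D(q,q')\le e$ exactly when $d(q)\le e$ and
$d(q')\le e$. So $V(e;\cdot)$ adds over independent sums. It is also positively
homogeneous. Lemma~\ref{lem:mixture} gives $\cQ(e)=\cC(c)$, with the same $c$ for
all models.

Every smaller size is also idempotent. To see this, let
$\theta(s)=\sup d(q_s)$ for $0\le s\le c$, the supremum being over all models and
all $q$. This function is convex and lower semicontinuous, with $\theta(0)=0$ and,
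by (P1), $\theta(c)=e$. It is therefore continuous and takes every value in
$[0,e]$. By \eqref{eq:couple}, $F(d(q_s),d(q'_s))\le\theta(s)$. Taking suprema
gives $F(\theta(s),\theta(s))=\theta(s)$.

Let $e_0$ be the supremum of the idempotent sizes. If $e_0=b$, every
$\cQ(\varepsilon)$ is a contamination set, so $d$ is a function of $\dc$. For a
vector $q$ with a zero entry, $\dc(q_s)=s$. By (P1) the function is continuous and
strictly increasing, and its inverse is the required $u$.

\emph{Step 2: an additive scale.}
Suppose from now on that $e_0<b$. By continuity $e_0$ is idempotent. Every
$t\in[e_0,b]$ has the form $F(e_0,r)$, by the intermediate value theorem, and then
\[
F(e_0,t)=F(F(e_0,e_0),r)=t .
\]
Thus (R2) applies on $[e_0,b]$, and \eqref{eq:Fbounds} forces $u(b)=\infty$. Put
$u=0$ on $[0,e_0]$. If $s\le e_0\le t$, then $F(s,t)=t$. If $s,t\le e_0$, then
$F(s,t)\le e_0$. Hence $u(F(s,t))=u(s)+u(t)$ on all of $[0,b]^2$.

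The function $I=u\circ d$ is lower semicontinuous, has convex sublevel sets, is
finite on positive vectors, and satisfies data processing. Moreover,
\begin{equation}\label{eq:tensor}
\min\{I(\pi):\ \pi\text{ has marginals }q,q'\}=I(q)+I(q').
\end{equation}

\emph{Step 3: $I$ is convex.}
Let $q,q'$ be vectors on the same model, and let $\pi$ attain
\eqref{eq:tensor}. Exchanging the two factors does not change $I(\pi)$. The
average of $\pi$ and its transpose therefore has value at most $I(\pi)$, and both
its marginals are $(q+q')/2$. By \eqref{eq:tensor},
$2I((q+q')/2)\le I(q)+I(q')$. With lower semicontinuity, this gives convexity.

\emph{Step 4: $I$ is a mixed entropy.}
Let $\Phi(f)=\max_q\{q\cdot f-I(q)\}$. It is law invariant by the argument used
for $V$ in Section~\ref{sec:explicit}. It is additive by \eqref{eq:tensor}, and it
plainly meets the other hypotheses of Lemma~\ref{lem:mixture}. So
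$\Phi=\int K_a\,\mu(da)$ with $\mu$ on $[0,\infty]$. By Step~3, $I$ is the
conjugate of $\Phi$.

Since $I$ is finite on positive vectors, $\Phi(tf)/t\to\max f$ as $t\to\infty$.
This forces $\mu(\{0\})=0$. Lemma~\ref{lem:mixture} also gives
\[
\cQ(e_0)=\{I=0\}=\partial\Phi(0)=\cC(c),\qquad c=\mu(\{\infty\}),
\]
and $c<1$ because $e_0<b$.

Suppose that $e_0>0$. Choose $\varepsilon\in(e_0,b)$ with
$c'=c\varepsilon/e_0<1$. If $d(q)\le\varepsilon$, convexity of $d$ gives
$q_{e_0/\varepsilon}\in\cC(c)$, which means that $q\in\cC(c')$. So all likelihood
ratios in $\{I\le u(\varepsilon)\}$ are at least $1-c'$, although
$u(\varepsilon)>0$. This contradicts Lemma~\ref{lem:rare}. Hence $e_0=0$. It
follows that $c=0$, that $u$ is strictly increasing, and that $u\circ d=I_\mu$.
\qed

\subsection{Proof of Corollary~\ref{cor:phi}}
Likelihood ratios in $\cC(c)$, $c>0$, are unbounded as $p$ varies. Part (b)
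therefore follows from Theorem~\ref{thm:sets} and Lemma~\ref{lem:rare}.

For (a), relative entropy is $I_{\delta_1}$ and so is consistent. Conversely,
suppose that a $\phi$-divergence $d$ is consistent. For $p=(\delta,1-\delta)$ and
$q=(\delta/2,1-\delta/2)$, we have $\dc(q)=1/2$ while $d(q)\to0$ as $\delta\to0$.
This excludes contamination, so $u\circ d=I_\mu$.

For a nonconstant simple $X$, define
\[
G_X(x)=\int\frac{e^{ax}}{\E e^{aX}}\,\mu(da),\qquad x\le\max X .
\]
This function is finite, continuous and strictly increasing. It tends to $0$ at
$-\infty$, and $G_X(\max X)>1$. The positive vector $q=\nabla\Phi_\mu(X)\ne p$ has
likelihood ratios $G_X(X_i)$ and is a worst case for $X$ in $\cQ(d(q))$. Apply
the Karush--Kuhn--Tucker conditions to the $\phi$-divergence constraint. Its
multiplier is positive because $X$ is not constant. So there is an affine
function $L_X$ with
\begin{equation}\label{eq:kkt}
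L_X(x)\in\partial\phi(G_X(x))
\end{equation}
at every value $x$ of $X$.

We can choose $L_X$ so that \eqref{eq:kkt} holds for all $x\le\max X$. Add to the
law of $X$ finitely many atoms below $\max X$, with total mass tending to zero and
with locations increasing to a dense set. The corresponding functions $G$
converge pointwise to $G_X$, by dominated convergence. The corresponding affine
functions remain bounded at two distinct values of $X$, since $\partial\phi$ is
locally bounded on $(0,\infty)$. A subsequence therefore converges, and its limit
has the required property because $\partial\phi$ has a closed graph.

Consequently $\phi'=L_X\circ G_X^{-1}$ on $(0,G_X(\max X))$. The slope of $L_X$
is positive, since otherwise $\phi$ would be affine near $1$ and $d$ would vanish
near $p$. Apply this to $R$ and to $R_1+R_2$. There are $\sigma>0$ and
$\tau\in\R$ such that $G_R(x)=G_{R_1+R_2}(\sigma x+\tau)$ for all sufficiently
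negative $x$. Uniqueness of Laplace transforms gives
\[
\int_{(0,\sigma s]}\frac{\mu(da)}{\cosh a}
=\int_{(0,s]}\frac{e^{a\tau}\,\mu(da)}{\cosh^2a}\qquad\text{for all }s>0 .
\]

Put $m(s)=\mu((0,s])$, and suppose that $\sigma\ne1$. The identity shows that
$m(s)>0$ if and only if $m(\sigma s)>0$, so $m$ is positive everywhere. It also
shows that $m(\sigma s)/m(s)=1+O(s)$ as $s\to0$. Multiplying along a geometric
sequence gives $m(0+)>0$, which is impossible. Hence $\sigma=1$, and
$a^{-1}\log\cosh a=\tau$ for $\mu$-almost every $a$. The left side is strictly
increasing, so $\mu$ is a point mass.

Thus $d$ is an increasing function of $\KL$. Replacing $q$ and $p$ by $(sq,1-s)$
and $(sp,1-s)$ multiplies both divergences by $s\in(0,1)$, so this function is
linear. \qed

\subsection{Proof of Theorem~\ref{thm:measures}}

\subsubsection*{Sufficiency}
Each $H_\alpha$ is convex, monotone in convex order, unchanged by the addition of
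constants, positive on nonconstant variables, and additive over independent sums.
It is positively homogeneous of degree $\alpha$, by a change of variable in
\eqref{eq:H}. So \eqref{eq:stable} defines a robustness measure that satisfies
\eqref{eq:power} and is therefore consistent. It is subadditive because it is
positively homogeneous and $\{\cS\le1\}$ is convex.

Let $d(q\,|\,p)=\sup\{(q-p)\cdot f:\cS(f)\le1\}$. On costs modulo constants,
$\cS$ is a possibly asymmetric norm, and $d$ is the dual norm of $q-p$. This gives
Assumption~\ref{ass:basic}(a). Data processing follows from $\cS(Tf)\le\cS(f)$.
For fixed $p$ and small $\varepsilon$, the dual ball of radius $\varepsilon$ about
$p$ lies inside the simplex. Then $V(\varepsilon;f)=p\cdot f+\varepsilon\cS(f)$.

\subsubsection*{Necessity}
Let $\cS$ be consistent, and normalize it so that $\cS(R)=1$.

\emph{Step 1: a power of $\cS$ is additive.}
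By consistency, replacing an independent summand by one of equal sensitivity does
not change the sensitivity of a sum. Let $R^{(n)}=R_1+\dots+R_n$ and
$s_n=\cS(R^{(n)})$. Replacing each block of $m$ signs by $s_m$ times one sign
gives $s_{mn}=s_ms_n$. Monotonicity in convex order shows that $s_n$ is
nondecreasing. It also gives $s_3\ge3/2$, because the conditional mean of
$R^{(3)}$ given its sign has the law of $\frac32R$. Comparing powers of $n$ with
powers of $3$ now yields $s_n=n^{1/\alpha}$ for some $\alpha\in(0,\infty)$.

Put $H=\cS^\alpha$, so that $H(k^{-1/\alpha}R^{(m)})=m/k$. Let $X$ and $Z$ be
independent. If $H(X)\le m/k$ and $H(Z)\le n/k$, two applications of consistency
give $H(X+Z)\le(m+n)/k$. The same holds with all inequalities reversed. Hence
$H(X+Z)=H(X)+H(Z)$.

\emph{Step 2: if $\Lambda_X\le\Lambda_Y$ on $\R$, then $H(X)\le H(Y)$.}
We may take $X$ and $Y$ to have mean zero. Let $X^N$ be obtained from $X$ by
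unbiased random rounding to a neighboring point of $\mathbb Z/N$. Given $X$, the
rounding error has mean zero and lies in $[-1/N,1/N]$. Thus
$X\cx X^N\cx X+R/N$, with $R$ independent of $X$. Define $Y^N$ in the same way,
and put
\[
U=NX^N,\qquad W=NY^N+R_1+R_2 ,
\]
with independent summands. Both variables are integer valued with mean zero. Their
moment generating functions satisfy
\[
M_U(t)\le M_{NX}(t)\cosh t\le M_{NY}(t)\cosh t\le M_W(t)/\cosh t .
\]
For $k\in\mathbb Z$ let $g_k=\E(W-k)_+-\E(U-k)_+$. Only finitely many $g_k$ are
nonzero, and $g_{k+1}-2g_k+g_{k-1}=\Prob(W=k)-\Prob(U=k)$. Therefore
\[
2(\cosh t-1)\sum_kg_ke^{kt}=M_W(t)-M_U(t)\ge(\cosh t-1)M_U(t).
\]
So $\sum_kg_ke^{kt}\ge M_U(t)/2>0$ for $t\ne0$, and by continuity for $t=0$. By
(R3), $(1+y)^m\sum_kg_ky^k$ has nonnegative coefficients for some $m$.

Let $Z$ be an independent binomial variable with parameters $m$ and $1/2$. For
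every integer $k$,
\[
\E(W+Z-k)_+-\E(U+Z-k)_+=\sum_j\Prob(Z=j)\,g_{k-j}\ge0 .
\]
The variables are integer valued and have equal means, so $U+Z\cx W+Z$. Additivity
gives $H(U)\le H(W)$. Dividing by $N^\alpha$,
\[
H(X)\le H(X^N)\le H(Y^N)+2N^{-\alpha}\le H(Y)+3N^{-\alpha}.
\]
Now let $N\to\infty$.

\emph{Step 3: an integral representation.}
The function $\kappa_X=\Lambda_X/\Lambda_R$ extends continuously to
$[-\infty,\infty]$, with
\[
\kappa_X(0)=\Var X,\qquad\kappa_X(\pm\infty)=H_1(\pm X).
\]
The functions $(\kappa_X-\kappa_Y)/n$, with $n$ a positive integer, form a
rational vector space that contains $\kappa_R=1$. Assign to such a function the
number $(H(X)-H(Y))/n$. This assignment is well defined and order preserving.
Indeed, after clearing denominators and moving negative terms across, an
inequality between two such functions compares the cumulant generating functions
of two independent sums, and Step~2 applies.

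The assignment is additive and takes $1$ to $1$, so it is bounded by the supremum
norm. It extends by continuity to the closure of the space, which is a real
subspace. By the Hahn--Banach theorem it then extends to a functional of norm one
on $C[-\infty,\infty]$. Since it takes $1$ to $1$, it is given by a probability
measure $\nu$:
\begin{equation}\label{eq:rep}
H(X)=\int\kappa_X\,d\nu\qquad\text{for all simple }X .
\end{equation}

\emph{Step 4: the measure can be chosen to be a power law.}
Let $\mathcal N$ be the set of probability measures that satisfy \eqref{eq:rep}.
It is nonempty, convex and weakly compact. For $s>0$ define $\Gamma_s\nu$ by
\[
\int\psi\,d(\Gamma_s\nu)=s^{-\alpha}\int\psi(st)\,\kappa_{sR}(t)\,\nu(dt).
\]
We have $\kappa_{sX}(t)=\kappa_X(st)\kappa_{sR}(t)$ and $H(sX)=s^\alpha H(X)$.
Hence $\Gamma_s$ maps $\mathcal N$ into itself, and
$\Gamma_s\Gamma_r=\Gamma_{sr}$. These maps are affine and continuous and they
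commute. By the Markov--Kakutani theorem they have a common fixed point
$\nu\in\mathcal N$.

Since $\kappa_{sR}(0)=s^2$, this $\nu$ can have an atom at $0$ only if $\alpha=2$.
Since $\kappa_{sR}(\pm\infty)=s$, it can have atoms at $\pm\infty$ only if
$\alpha=1$. On $\R\setminus\{0\}$, the measure $\Pi=\nu/\Lambda_R$ satisfies
$\Pi(sB)=s^{-\alpha}\Pi(B)$ for Borel sets $B$. It therefore has density
$c_\pm|t|^{-1-\alpha}$ on the two half-lines. Because $\int\log\cosh t\,\Pi(dt)$ is
finite, $\Pi=0$ unless $1<\alpha<2$. As $\nu\ne0$, we conclude that
$\alpha\in[1,2]$. In each of the three cases, \eqref{eq:rep} is
\eqref{eq:stable}. \qed

\subsection{Proof of Theorem~\ref{thm:wcs}}\label{app:wcs}
For contamination, $\cA(\varepsilon;\cdot)$ is a multiple of $H_1$, and so is the
WCS. By Theorem~\ref{thm:sets} we may otherwise relabel the sizes and assume that
$d=I_\mu$. For independent $X$ and $Z$, the composition law gives
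\[
\cA(\varepsilon;X+Z)=\max_{\varepsilon_1+\varepsilon_2\le\varepsilon}
\{\cA(\varepsilon_1;X)+\cA(\varepsilon_2;Z)\}.
\]
Suppose that $\cS(X)\le\cS(Y)$ and $\eta>0$. Then
$\cA(\varepsilon_1;X)\le(1+\eta)\cA(\varepsilon_1;Y)$ for all small
$\varepsilon_1$. (If $Y$ is constant, so is $X$.) It follows that
$\cS(X+Z)\le(1+\eta)\cS(Y+Z)$. So $\cS$ is consistent and has the form
\eqref{eq:stable}. If $\alpha=2$ there is nothing more to prove. If $\alpha<2$, we
must show that $c_-=0$.

Let $\xi_\delta$ be a Bernoulli variable with mean $\delta\le1/2$. For $t\ge0$,
\[
\Lambda_{-\xi_\delta}(t)\le\delta(e^{-t}-1+t)\le\delta\min\{t^2,t\}
\le\log\cosh(3\sqrt\delta\,t),
\]
where the last step uses $\log\cosh x\ge\frac13\min\{x^2,x\}$ for $x\ge0$. By
\eqref{eq:dual}, $\cA(\varepsilon;X)$ is monotone in the restriction of
$\Lambda_X$ to $(0,\infty)$. Hence $\cS(-\xi_\delta)\le3\sqrt\delta\,\cS(R)$.

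On the other hand, $\Lambda_{\xi_\delta}(t)\ge(1-\delta)t-\log(1/\delta)\ge t/4$
for $t\ge4\log(1/\delta)$, and $H_1(\xi_\delta)=1-\delta$. So there is a constant
$k_\alpha>0$ with
\begin{equation}\label{eq:bernoulli}
H_\alpha(\xi_\delta)\ge k_\alpha\big(\log(1/\delta)\big)^{1-\alpha},
\qquad1\le\alpha<2 .
\end{equation}
Since $c_-H_\alpha(\xi_\delta)\le\cS(-\xi_\delta)^\alpha=O(\delta^{\alpha/2})$, we
obtain $c_-=0$.

It remains to compute the examples. Let $X$ be nonconstant and put
$\Psi(t)=\Phi_\mu(tX)-t\E X$. By \eqref{eq:dual},
\[
\cA(\varepsilon;X)=\inf_{t>0}\frac{\Psi(t)+\varepsilon}{t}.
\]
The ratio $\Psi(t)/t$ is positive and nondecreasing, and
$\cA(\varepsilon;X)\to0$. For any fixed $t_0>0$, the infimum may therefore be
restricted to $t\le t_0$ once $\varepsilon$ is small. So if $\Psi(t)\sim Ct^\alpha$
as $t\downarrow0$, with $\alpha>1$, then
\[
\cA(\varepsilon;X)\sim\inf_{t>0}\frac{Ct^\alpha+\varepsilon}{t}
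=\frac{\alpha}{\alpha-1}\big((\alpha-1)C\big)^{1/\alpha}\varepsilon^{1-1/\alpha}.
\]
For relative entropy, $\alpha=2$ and $C=\frac12\Var X$. For \eqref{eq:pareto},
\[
\Psi(t)=(\alpha-1)\,t^\alpha\int_t^\infty\Lambda_X(s)\,\frac{ds}{s^{1+\alpha}},
\]
so $C=(\alpha-1)H_\alpha(X)$. This gives \eqref{eq:expansion}. \qed

\medskip
Finally, we verify the entry for CVaR deviation in Table~\ref{tab:summary}. At a
fixed level $\beta\in(0,1)$, CVaR deviation is $O(\delta)$ on both $\xi_\delta$
and $-\xi_\delta$. By \eqref{eq:bernoulli} and
$\Var\xi_\delta=\delta(1-\delta)$, no measure of the form \eqref{eq:stable} has
this property. CVaR deviation is therefore inconsistent.

\end{document}
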